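# A Double Jump in the Hardness of Boosting Content Spread

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaoji, Ranu, Rastogi and Bhatt (WWW 2012) asked how to recommend at most $k$ new connections per user so that content spreads as widely as possible. They proved the problem NP-hard under the Independent Cascade model and approximated it in a restricted model. We determine how well the Independent Cascade problem itself can be approximated on undirected networks of bounded degree.

Consider $n$ users who have at most $h$ friends each, share content with a common probability $p<1$, and have arbitrary lists of candidate connections. Fix $h\ge0$ and $k\ge1$ with $d=h+k\ge3$. Recommending nothing has approximation ratio $O(1)$, $O(n^{1/3})$ or $O(n)$ according as a fixed $p$ is below, at or above $1/(d-1)$. We show that this is essentially optimal. Unless NP = RP, no randomized polynomial-time algorithm has ratio $n^{1/3-\epsilon}$ at the threshold, or $n^{1-\epsilon}$ at any fixed rational $p<1$ above it. We also find the exact exponent when $p$ approaches the threshold at a polynomial rate. The lower bounds hold for one piece of content posted by one user.

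**Keywords:** content spread, link recommendation, inapproximability, percolation

## 1. INTRODUCTION

A social network can affect how far its content travels through the connections that it suggests. Chaoji et al. [6] turned this into an optimization problem. Each user has a list of relevant candidates and may receive at most $k$ new connections, and the goal is to maximize the expected number of deliveries of content. Under the Independent Cascade (IC) model this objective is not submodular. They therefore replaced it by the Restricted Maximum Probability Path (RMPP) model, in which content crosses at most one new edge. For RMPP they obtained a ratio of $O(1+\sqrt{\log n/k})$.

This leaves open whether a comparable guarantee is possible for IC. There are reasons to hope so when the network is undirected, degrees are bounded and all users behave alike. Reductions for related problems [5, 7] use directed edges that transmit with certainty. Neither feature is available here: content also runs backwards through a gadget, and it fades along every path.

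In this paper, we show that the hope fails as soon as the degree bound allows a critical cascade. The best possible ratio jumps from a constant to about $n^{1/3}$ and then to about $n$, as the expected component size of a random graph does.

EXAMPLE 1. *In [6], $h=100$ friends, $k=10$ recommendations and sharing probability $p=0.05$ are taken as typical values. For these $h$ and $k$ the threshold is $p=1/109$. At $p=0.005$, no recommendations increase the spread by more than a factor of $3.3$. At $p=1/109$, the best ratio is $n^{1/3}$ up to a factor $n^{\epsilon}$, unless NP = RP. At $p=0.05$, even a ratio of $n^{0.99}$ would imply NP = RP.* □

The reduction rests on the following idea. Near the threshold, a cascade lasts long only if the network has full degree and no cycles throughout some large neighborhood. We build instances in which one such neighborhood, of logarithmic radius, encodes a three-dimensional matching. Conversely, a matching yields a regular network with so few cycles that its cascades are almost as large as the degree bound permits.

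Our contributions are the following.

• We prove $n^{1-\epsilon}$ hardness for every fixed rational $p\in(1/(d-1),1)$ and $n^{1/3-\epsilon}$ hardness for $p=1/(d-1)$, assuming NP ≠ RP. Both hold for all fixed $h\ge0$ and $k\ge1$ with $d=h+k\ge3$. To our knowledge, only NP-hardness was known for this problem.

• We extend the lower bound to probabilities polynomially close to the threshold, on either side.

• We show that the empty recommendation matches each of these bounds up to a factor $n^\epsilon$.

## 2. THE PROBLEM AND ITS APPROXIMABILITY

The network is a simple undirected graph $G=(V,E)$ with $n$ nodes and maximum degree at most $h$. We are given a set $Z$ of candidate edges, disjoint from $E$. A set $X\subseteq Z$ is *feasible* if each node meets at most $k$ of its edges. Throughout, $h\ge0$ and $k\ge1$ are constants with $d=h+k\ge3$.

Every user shares with probability $p\in(0,1)$. The IC model then has a standard equivalent description. Each edge of $E\cup X$ is *open* independently with probability $p$. Content $c$ reaches the nodes joined by open paths to its set $V(c)$ of initial holders.

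Definition 1. Content Maximization [6]: *Find a feasible $X$ that maximizes $f(X)=\sum_c \mathbf E[\text{number of nodes reached by } c]$.* □

Let $\sigma_X(v)$ be the expected size of the open component of $v$. We drop the subscript when the graph is clear. A *single-source* instance has one piece of content at one node $v$, so $f(X)=\sigma_X(v)$. In an *all-sources* instance every node has its own content, so $f(X)=\sum_v\sigma_X(v)$. An algorithm has *ratio* $\rho$ if it always returns a feasible $X$ and $\mathbf E f(X)\ge \mathrm{OPT}/\rho$.

Put $\delta=(d-1)p-1$ and, reading $1/0$ as $\infty$,

$$\Phi(n,\delta)=\begin{cases}\min\{1/|\delta|,\ n^{1/3}\}&\delta\le0,\\ \max\{n^{1/3},\ \delta^2n\}&\delta>0.\end{cases}$$

The upper bound follows from standard percolation arguments.

THEOREM 1. *For every placement of content and every feasible $X$, $f(X)=O(\Phi(n,\delta))\cdot f(\emptyset)$. The implied constant depends only on $d$.*

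PROOF. See Appendix A. □

Our main result is the matching lower bound.

THEOREM 2. *Fix $\epsilon>0$. Let $p=p(n)$ be either*

*(a) a rational constant with $1/(d-1)<p<1$, or*

*(b) a rational sequence, computable in time polynomial in $n$, with $|\delta|\le n^{-\alpha}$ for a constant $\alpha>0$ and all large $n$.*

*Unless NP = RP, no randomized polynomial-time algorithm has ratio $n^{-\epsilon}\Phi(n,\delta)$ for all large $n$. This holds for single-source instances, and it holds for all-sources instances.*

Thus, if NP ≠ RP, the best ratio is as follows, up to a factor $n^\epsilon$. In the table, $0<\alpha<1/3$.

| $\delta$ | negative constant | $-\Theta(n^{-\alpha})$ | $\pm O(n^{-1/3})$ | $\Theta(n^{-\alpha})$ | positive constant, $p<1$ |
|---|---|---|---|---|---|
| Ratio | $1$ | $n^{\alpha}$ | $n^{1/3}$ | $n^{1-2\alpha}$ | $n$ |

We use two classical inequalities for independent edges. By Harris's inequality [10], the probability that several decreasing events all occur is at least the product of their probabilities. By the BK inequality [3], the probability that several increasing events are witnessed by pairwise disjoint sets of open edges is at most the product of their probabilities.

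## 3. SPREAD IN NEARLY CRITICAL NETWORKS

### 3.1 Connectors and Wirings

To treat both cases of Theorem 2 together, we build networks from copies of a small graph that generalizes an edge.

Definition 2. Connector: *A connector is a simple graph $K$ with $b\ge2$ terminals of degree one that satisfies two conditions.*

*(1) For each color $c\in\{1,\dots,d\}$, $K$ has a proper $d$-edge-coloring in which every edge at a terminal has color $c$.*

*(2) The probability $M(x,y)$ that terminals $x\ne y$ are joined by an open path is positive, and $\lambda=(d-1)\sum_{y\ne x}M(x,y)$ is the same for all $x$.* □

Let $s$ be the number of nodes of $K$. Put $a(x,y)=M(x,y)/\lambda$ and $\kappa=\min_{x\ne y}a(x,y)$. Then $a$ is symmetric, its rows sum to $1/(d-1)$, and $\kappa\le1/(d-1)\le 1/2$.

A single edge is a connector with $b=2$, $\lambda=1+\delta$ and $\kappa=1/(d-1)$. It is the only connector needed for case (b). For case (a), the next lemma brings $\lambda$ close to 1.

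LEMMA 1. *Fix a rational $p\in(1/(d-1),1)$. There are constants $b$ and $\kappa>0$ such that, for every $\tau\in\{\frac12,\frac13,\dots\}$, one can construct in time polynomial in $1/\tau$ a connector with these $b$ and $\kappa$, with $s=O(\log(1/\tau))$, and with $1+\tau\le\lambda\le1+2\tau$.*

PROOF. See Appendix B. □

Definition 3. Wiring: *A wiring is a finite simple bipartite graph $I$ whose nodes are hubs, of degree at most $d$, and relays, of degree at most $b$. The edges at each relay are labeled by distinct terminals of $K$. The realization of $I$ consists of the hubs and one copy of $K$ per relay. Each terminal is identified with the hub that has its label, or is deleted if there is none.* □

A hub of degree $d$ or a relay of degree $b$ is *full*. A wiring is full if all its nodes are.

A *walk of length $t$* is a non-backtracking sequence $v_0,e_1,v_1,\dots,e_t,v_t$ of adjacent hubs $v_i$ and relays $e_i$. It is a *path* if no node repeats. Its *weight* $w$ is the product, over its steps, of $a(x,y)$, where $x$ and $y$ are the labels used at the relay of that step. The weight of a cycle of $I$ is defined in the same way. Let $\Lambda(I)$ be the total weight of all cycles.

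### 3.2 Small and Large Spread

Call a node of $I$ *$R$-perfect* if the nodes within $R$ edges of it are all full and induce a tree. Without a perfect node, nearly critical cascades die quickly.

LEMMA 2. *Let $\gamma=\kappa^{2R+2}/(2R+2)$. If no node of a wiring is $R$-perfect and $\lambda\le1+\gamma/2$, then $\sigma(v)\le10bds/\gamma$ for every node $v$ of its realization.*

PROOF. See Appendix C. □

In the other direction, a small total cycle weight forces a large spread. No expansion, girth or symmetry is needed.

LEMMA 3. *Let $I$ be a full wiring with $\nu$ hubs, and let $|\lambda-1|\le1/2$. Suppose that $Q\ge3$ and $90\,Q\,\Lambda(I)\le\kappa^2\nu$. Then the average of $\sigma(v)$ over the hubs of the realization is $\Omega(\Phi(Q,\lambda-1)/\ln^3Q)$, with an absolute implied constant.*

PROOF. See Appendix D. □

The proofs use the following *random walk*. Give each hub $d$ slots, one for each of its relays and the rest vacant. Having entered a hub by some slot, the walk chooses one of the other $d-1$ slots uniformly, and stops if it is vacant. Otherwise it enters a relay by some label $x$ and chooses $y\ne x$ with probability $(d-1)a(x,y)$. It moves to the hub with label $y$, or stops if there is none.

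Each possible step thus has probability equal to its weight. If the initial entry slot is uniform, a given walk of length $t\ge1$ is followed with probability $\frac{d-1}{d}w$. Hence, for each hub $v$ and each $t\ge0$,

$$\sum_{\text{walks } P\text{ of length }t\text{ from }v}w(P)\le\tfrac32,\qquad\text{and this sum is at least 1 if } I \text{ is full.}\tag{1}$$

Since $a$ is symmetric, the same holds for walks that end at $v$.

## 4. HARDNESS OF CONTENT MAXIMIZATION

We reduce from Three-Dimensional Matching, which is NP-complete [11]. The input consists of disjoint sets $A_1,A_2,A_3$ of equal size and $m$ triples in $A_1\times A_2\times A_3$. The question is whether there is a *perfect matching*, a set of triples that covers every element exactly once. We may assume that every element is in some triple, so there are at most $3m$ elements. Fix a connector $K$, with $b$ constant, and an integer $N$.

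**The core.** We first build a simple graph with edge colors $1,\dots,d$. It has three parts.

1. The *backbone* is a ball of radius $j$ in the properly edge-colored $d$-regular tree, where $j$ is least with $(d-1)^j\ge3dm$. For each color, $(d-1)^j$ of its leaves have no edge of that color.
2. Each element has an *element hub*. For each color $c<d$, join it by an edge of color $c$ to a backbone leaf that lacks this color. Choose all these leaves to be distinct.
3. Each triple has a path of three hubs, with edge colors 1 and 2. Join its $i$th hub by an edge of color $d$ to the triple's element in $A_i$.

The edges in part 2 are *outer*, except for the edges of color 1 at the elements of $A_1$. All other edges are *inner*.

Replace each edge by a relay of the same color and kind. The relay is adjacent to the two ends of the edge and to $b-2$ new *filler* hubs. The result is the *core*.

**The base.** Take $b^d$ copies of the core, indexed by $\mathbb Z_b^d$. Consider a core hub $u$ and a color $c$ that is missing at $u$. For each line of $\mathbb Z_b^d$ in coordinate direction $c$, add an outer *completion relay* of color $c$, adjacent to the $b$ copies of $u$ on that line. Label the edges at every relay by the terminals of $K$ in any order.

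This *base* has $O(m)$ nodes. Every hub has exactly one relay of each color, except that an element hub has one relay of color $d$ for each triple containing it. No two relays share two hubs.

**The lift.** Form a graph $J$ with nodes $(z,i)$, where $z$ is a node of the base and $1\le i\le N$. Let $e$ be a base relay and $u$ one of its hubs. If $e$ is inner, join $(e,i)$ to $(u,i)$. If $e$ is outer, join $(e,i)$ to $(u,\pi_{e,u}(i))$, where the $\pi_{e,u}$ are independent uniform permutations. Colors and labels are inherited, and again no two relays share two hubs.

The hubs and inner relays with a given index in $\mathbb Z_b^d$ and a given $i$ form a *sheet*.

**The instance.** Replace each relay of $J$ by a copy of $K$, as in Definition 3. For a relay of color $c$, color this copy properly with all terminal edges of color $c$. The result is a simple graph. Its edges of colors $1,\dots,h$ form $E$, and the other edges form $Z$. Only color $d$ can repeat at a node, and $d>h$, so $G$ has maximum degree at most $h$.

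For a feasible $X$, obtain $I_X$ from $J$ by deleting each hub–relay edge whose terminal edge is not in $E\cup X$. Then $I_X$ is a wiring, and $(V,E\cup X)$ is a subgraph of its realization. Put

$$q=\lceil\log_2(3m)\rceil+1,\qquad R=8q+4j+17=O(\log m).$$

LEMMA 4. *For any permutations and any feasible $X$, if $I_X$ has an $R$-perfect node, then a perfect matching exists.*

PROOF. Let $z$ be $R$-perfect. Distances are counted in edges of $I_X$. Every node used below is within distance $R$ of $z$ and is therefore full. A full node that is not an element hub retains all its neighbors in $J$.

A relay is at distance 1 from a hub. A filler is at distance 2 from a hub that is not a filler. A hub of a triple is at distance 2 from an element hub. So some backbone hub or element hub is within distance 5 of $z$.

We claim that some backbone hub is within distance $8q+7$. Suppose not. Then no element hub within distance $8q+5$ is attached to a relay of color below $d$. Each such hub is therefore attached to $d$ triples of its own sheet. Each of these triples leads, in at most 8 edges, to two other element hubs of that sheet.

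Start from the element hub within distance 5 and pass through $q$ triples, never leaving an element by the triple just used. This gives at least $2^q$ different non-backtracking walks. They lie in a tree, so they end at different element hubs of one sheet. This contradicts $2^q>3m$ and proves the claim.

The whole backbone of some sheet is thus within distance $8q+7+4j$. The elements of $A_1$ in that sheet are attached to it by their inner relays, at most 2 edges further away. Each of these element hubs is full but has only $d-1$ relays of color below $d$. It is therefore attached to some triple, and we choose one. Each chosen triple is attached to its other two elements, within 8 more edges.

If two chosen triples shared an element, they would close a cycle with the backbone within distance $R$ of $z$. So the chosen triples are disjoint, and they form a perfect matching. □

LEMMA 5. *Suppose that a perfect matching exists. Then, for each outcome of the permutations, there are a feasible $X$ and a full wiring $I^*$ with at least $N$ hubs whose realization lies in $(V,E\cup X)$. They can be chosen so that $\mathbf E\,\Lambda(I^*)=O(m(1+\ln N))$.*

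PROOF. Fix a perfect matching. Delete from the base the hubs of all unused triples, the core relays at these hubs, the fillers of these relays, and the completion relays of all deleted hubs. Every remaining relay keeps its $b$ hubs, and every remaining hub has exactly one relay of each color.

Let $I^*$ be the part of $J$ above the remaining nodes. It is full, and its realization is properly colored. So the candidate edges in that realization form a feasible set $X$.

The hubs and inner relays of $I^*$ form a forest. Indeed, in each sheet the elements of $A_1$ hang from the backbone, and the disjoint triples hang from them. We now add the outer relays one at a time. For each outer base relay $e$, reveal the hubs of $(e,1),\dots,(e,N)$ in order.

Suppose that $r$ copies of $e$ remain to be added. The hubs $u_1,\dots,u_b$ of the next copy are independent. Each is uniform among $r$ hubs that are not full in the current wiring. A new cycle consists of the new relay and a path of the current wiring from some $u_x$ to some $u_y$.

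Condition on $u_x$, and start the random walk there with a vacant entry slot. For any path $P$ from $u_x$ to a hub that is not full, the walk follows $P$ and then stops with probability at least $w(P)/(d-1)$. These events are disjoint, so all such paths together have weight at most $d-1$. The paths that end at $u_y$ therefore have expected total weight at most $(d-1)/r$. The expected increase in $\Lambda$ is at most

$$\sum_{x<y}a(x,y)\,\frac{d-1}{r}=\frac b{2r}.$$

Summing over $r\le N$ and over the $O(m)$ outer base relays proves the lemma. □

**Proof of Theorem 2.** In both cases $b$ and $\kappa$ are constants. So the number $\gamma$ of Lemma 2 satisfies $1/\gamma\le m^{O(1)}$. Let $n=m^D$ for a large constant integer $D$, and assume that $m$ is large. We write $A\gtrsim B$ if $A\ge B/(m\log n)^{C}$ for a constant $C$ that does not depend on $D$.

In case (a), take the connector of Lemma 1 with $\tau=1/\lceil4/\gamma\rceil$. In case (b), take a single edge, and let $D$ be large enough that $n^{-\alpha}\le\gamma/2$. In both cases,

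$$|\lambda-1|\le\gamma/2,\qquad s=O(\log m),\qquad \Phi(n,\lambda-1)\gtrsim\Phi(n,\delta).$$

In case (a), the last relation holds because $\Phi(n,\lambda-1)\ge\tau^2n$ and $\Phi(n,\delta)=O(n)$.

Let $N$ be the largest integer for which the instance has at most $n$ nodes. Then $N\gtrsim n$. Add isolated nodes to reach exactly $n$.

Suppose that a perfect matching exists. By Lemma 5 and Markov's inequality, with probability at least $1/2$ we have $\Lambda(I^*)\le\Lambda_0$, where $1\le\Lambda_0=O(m\log n)$. Put $Q=\kappa^2N/(90\Lambda_0)$. Then $Q\gtrsim n$, and $3\le Q\le n$ for large $D$. Since $\Phi(Q,\cdot)\ge(Q/n)\Phi(n,\cdot)$, Lemma 3 gives $\frac1n\sum_v\sigma_X(v)\gtrsim\Phi(n,\delta)$.

By this estimate and Lemma 2, a large enough $D$ ensures both of the following.

(i) If a perfect matching exists, then with probability at least $1/2$ some feasible $X$ has $\frac1n\sum_v\sigma_X(v)\ge n^{-\epsilon/3}\Phi(n,\delta)$.

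(ii) If $X$ is feasible and $I_X$ has no $R$-perfect node, then $\sigma_X(v)\le n^{\epsilon/3}$ for every $v$.

Now suppose that an algorithm has ratio $\rho=n^{-\epsilon}\Phi(n,\delta)$, which is at most $n$ for large $n$. Since $f\le\mathrm{OPT}$, its output has value at least $\mathrm{OPT}/(2\rho)$ with probability at least $1/(2n)$.

If it is an algorithm for all-sources instances, run it $10n$ times on that instance. If it is one for single-source instances, run it $10n$ times for each of the $n$ sources. Accept if some output $X$ has an $R$-perfect node in $I_X$. This test takes polynomial time.

By Lemma 4, we never accept when there is no perfect matching. If there is one, then by (i), with probability at least $(1-e^{-5})/2$, some output $X$ and some node $v$ satisfy $\sigma_X(v)\ge n^{2\epsilon/3}/2>n^{\epsilon/3}$. By (ii), we then accept. Hence Three-Dimensional Matching is in RP. □

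## 5. DISCUSSION

### 5.1 Consequences for Restricted Propagation Models

Suppose that a simpler objective is within a factor $\beta$ of $f$, in both directions, on all feasible sets. An algorithm with ratio $\rho$ for it has ratio $\beta^2\rho$ for $f$. Theorem 2 therefore applies to $\beta^2\rho$. Unless NP = RP, no model is both tractable and faithful to IC in the worst case at or above the threshold.

For RMPP there is also an unconditional gap. Fix a rational $p<1$ with $(h-1)p<1\le(d-1)p$. The paths in $E$ from any node have total probability at most $\chi=1+hp/(1-(h-1)p)$. So the paths with at most one new edge have total probability at most $\chi+kp\chi^2$. This constant bounds the RMPP spread from any single node, for every feasible $X$.

By (i), the IC spread can nevertheless be $n^{1/3-\epsilon}$ at the threshold and $n^{1-\epsilon}$ above it. This happens with $k=1$ and arbitrarily large $h$. Having far more friends than recommendations does not by itself make the two models close.

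### 5.2 Scope of the Lower Bound

The candidate sets in Theorem 2 are worst-case. They can be produced by the common-group rule used in the experiments of [6], with one group per candidate pair. We make no claim when all pairs, or all friends of friends, are candidates.

It also matters that each piece of content starts at few users. If each starts at 1% of the network, as in most experiments of [6], then every feasible set has ratio 100.

## 6. RELATED WORK

**Adding edges to increase spread:** Chaoji et al. [6] introduced the problem and showed that it is NP-hard. D'Angelo et al. [7] give a constant ratio and constant-factor hardness when all new edges leave the seed set. Castiglioni et al. [5] rule out a constant ratio for the increase in spread in directed networks, with edge-specific probabilities and one global budget. Swift et al. [16] prove inapproximability after adding fairness constraints, under which an instance may have no valid solution. None of these hardness results is stated for undirected bounded-degree networks with a fixed common probability. Choosing seeds instead of edges admits a constant ratio for all probabilities [12].

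**Degree-constrained subgraphs:** Amini et al. [1] study the approximability of the largest connected subgraph of bounded degree, which is close to the case $h=0$, $p=1$. Dvořák and Mohar [8] prove hardness of spectral degeneracy. They combine the NP-hardness of finding a regular subgraph with a spectral gap between regular and irregular graphs. Lemmas 2 and 4 follow a similar principle, but must also detect short cycles and work within a logarithmic radius.

**Percolation on finite graphs:** The scale $n^{1/3}$ and the critical window around $1/(d-1)$ are known from the work of Nachmias and Peres [14]. Theorem 1 is an estimate of this familiar kind. Nachmias [13] obtains large components in transitive graphs from the return probabilities of non-backtracking walks. Lemma 3 adapts his idea of discarding paths that collide, with an average over cycles in place of transitivity.

**Tools for reductions:** Sly [15] proved a computational transition at a tree threshold for approximate counting. Random lifts are studied by Amit and Linial [2]. The method of tuning a gadget by contractions whose images cover the target range, which we use in Appendix B, appears in the work of Bezáková et al. [4].

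## 7. CONCLUSION

We determined the approximability of content maximization under the IC model, up to a factor $n^\epsilon$ and assuming NP ≠ RP. The result covers undirected networks of bounded degree with $h+k\ge3$ and a common sharing probability, either a rational constant below 1 or polynomially close to the threshold. In all these cases, no efficient algorithm improves polynomially on the worst-case guarantee of recommending nothing.

Our proofs do not cover $p=1$, friend-of-friend candidate lists, or the unrestricted Maximum Probability Path model. It would also be interesting to make the reduction deterministic.

## APPENDIX

## A. PROOF OF THEOREM 1

We have $f(\emptyset)\ge\sum_c|V(c)|$ and $f(X)\le\sum_c\sum_{v\in V(c)}\sigma_X(v)$. So it suffices to show that $\sigma(v)=O(\Phi(n,\delta))$ in every graph of maximum degree at most $d$.

The expected number of open simple paths with $t$ edges from $v$ is at most $\frac32(1+\delta)^t$. For $\delta<0$, this gives $\sigma(v)\le\frac{3}{2|\delta|}$.

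Let $u_t$ be the supremum of the probability that an open simple path with $t$ edges starts at $v$. The supremum is over all graphs of maximum degree at most $d$ and all nodes $v$ of degree at most $d-1$. An open path with $t+1$ edges from $v$ is an open edge followed by an open path in the graph without $v$. By Harris's inequality, with $x=pu_t$,

$$u_{t+1}\le1-(1-x)^{d-1}\le(d-1)x\left(1-\frac x2\right)\le\frac{(d-1)x}{1+x/2}.$$

Hence

$$\frac1{u_{t+1}}\ge\frac1{(1+\delta)u_t}+\frac1{2(d-1)},\qquad u_0=1.$$

Let $r\ge1$ be an integer with $\delta\le1/r$. Iteration gives $u_{r-1}\le2e(d-1)/r$. So an open simple path with $r$ edges starts at any given node with probability at most $du_{r-1}=O(1/r)$.

The expected number of nodes at open distance less than $2r$ from $v$ is $O(r)$. If a node $u$ is at finite open distance at least $2r$, then edge-disjoint open paths with $r$ edges start at $u$ and at $v$. By the BK inequality this has probability $O(1/r^2)$. Thus

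$$\sigma(v)=O(r+n/r^2).$$

Take $r=\lfloor n^{1/3}\rfloor$ if $\delta\le n^{-1/3}$, and $r=\lfloor1/\delta\rfloor$ if $n^{-1/3}<\delta\le1$. If $\delta>1$, use $\sigma(v)\le n$. □

## B. PROOF OF LEMMA 1

We attach adjustable wires to a fixed symmetric graph.

**Wires.** A *wire* is a bipartite graph of maximum degree at most 3 with two ends. The ends have degree at most one and lie on the same side. Its *reliability* is the probability that an open path joins the ends.

Fix a power of two $H\ge4/p^2$. For $0\le i\le H$, build a wire $U_i$ as follows. Take two complete binary trees with $H$ leaves each, and attach an end to each root by an edge. Join $i$ leaves of one tree to $i$ leaves of the other by disjoint paths of even length $\ell$.

Put $\beta=p^{\ell+2\log_2H+2}$. Unless two of the long paths are entirely open, the ends are joined exactly when one of the $i$ direct routes is open. So $U_i$ has reliability $\beta_i=i\beta+O(p^{2\ell})$ as $\ell\to\infty$. Fix $\ell$ so large that $|\beta_i-i\beta|\le\beta/2$ and $\beta_i\le1/2$ for all $i$.

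Given a wire of reliability $r$, put it in parallel with $U_i$ and add a pendant edge at each end. The result is a wire of reliability

$$\varphi_i(r)=p^2\big(\beta_i+(1-\beta_i)r\big).$$

The image $\varphi_i([0,4\beta])$ contains $[p^2\beta_i,\ p^2(\beta_i+2\beta)]$. Since $\beta_0=0$ and $\beta_{i+1}\le\beta_i+2\beta$, these intervals cover $[0,p^2H\beta]\supseteq[0,4\beta]$.

Consequently, for any $t$, every $r\in[0,4\beta]$ equals $\varphi_{i_1}\circ\dots\circ\varphi_{i_t}(r')$ for some indices and some $r'\in[0,4\beta]$. Replace $r'$ by 0, the reliability of two isolated ends. This gives a wire with $O(t)$ nodes whose reliability is within $4\beta p^{2t}$ of $r$.

**The symmetric graph.** Choose $\Gamma$ with $(d-1)p^6(4\beta)^2\Gamma\ge2$, and choose $g$ with $(d-1)p^{1+2/g}>1$. Finite $d$-regular graphs of girth at least $g$ exist [9]. A component of the bipartite double cover of such a graph is a connected bipartite one, which we call $F_0$. Replace one edge of $F_0$ by a path of three edges. Call the result $F$, and let $x_0$ be an interior node of this path.

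From a node of $F_0$ there are at least $(d-1)^t$ non-backtracking walks with $t$ edges. By the girth bound, each uses the replaced edge at most $t/g+1$ times. Root the universal covering tree of $F$ at a node $o$ above this node. Then

$$\sum_u p^{\operatorname{dist}(o,u)}\ge\sum_t(d-1)^tp^{\,t+2t/g+2}=\infty.$$

Divergence does not depend on the root, so we may move $o$ to a node above $x_0$. Degrees are bounded, and every node is within bounded distance of a node above $x_0$. So the sum over the nodes above $x_0$ also diverges. Choose $\ell'$ such that those at distance between 1 and $\ell'$ from $o$ contribute at least $\Gamma$.

Free groups are residually finite: any finite set of nontrivial elements is avoided by some normal subgroup of finite index. Applied to the fundamental group of $F$, this gives a finite connected normal cover $B$ of girth greater than $2\ell'+1$. Call its nodes above $x_0$ *ports*, and let $b$ be their number. The ports have degree 2, and the deck transformations act transitively on them.

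Let $P_B(x,y)>0$ be the probability that ports $x$ and $y$ are joined by an open path in $B$. By transitivity, $\mu=\sum_{y\ne x}P_B(x,y)$ does not depend on $x$. Also $P_B(x,y)\ge p^{\operatorname{dist}(x,y)}$, and the ball of radius $\ell'$ is the same as in the tree. So $\mu\ge\Gamma$. The graph $B$ depends only on $d$ and $p$.

**Assembly.** At each port attach a copy of one wire of reliability $r>0$, followed by a path of three edges that ends in a terminal. Then $M(x,y)=p^6r^2P_B(x,y)$. So condition (2) of Definition 2 holds, with

$$\lambda=(d-1)p^6r^2\mu,\qquad a(x,y)=\frac{P_B(x,y)}{(d-1)\mu}.$$

In particular, $b$ and $\kappa$ do not depend on $r$.

Some $r\in[0,4\beta]$ gives $\lambda=1+3\tau/2$, and $\lambda$ is a Lipschitz function of $r$. So one of the wires above with $t=O(\log(1/\tau))$ gives $1+\tau\le\lambda\le1+2\tau$. We find it by evaluating all $(H+1)^t$ index sequences in rational arithmetic, which takes time polynomial in $1/\tau$.

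Finally, the assembled graph is bipartite with maximum degree at most $d$. By König's theorem it has a proper $d$-edge-coloring, which can be found in polynomial time. On each terminal path, recolor the last edge with $c$ and give the middle edge a color different from both of its neighbors. This is possible since $d\ge3$, and it proves condition (1). □

## C. PROOF OF LEMMA 2

Put $L=2R+2$. Suppose that the random walk has just moved from a relay $e$ to a hub $v$. We claim that, with probability at least $\kappa^L$, it stops or repeats a hub within the next $L$ steps.

We first find a non-backtracking continuation of the directed edge $(e,v)$, with at most $4R+2$ further edges, that ends at a node that is not full or repeats a hub.

Extend $(e,v)$ by $R$ edges without backtracking. If we meet a node that is not full, from $v$ onwards, we are done. Otherwise we reach a node $z$, which is not $R$-perfect. Within distance $R$ of $z$ there is a node that is not full, or there is a cycle. In the second case a breadth-first search tree gives such a cycle with at most $2R+1$ edges.

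Append a shortest route from $z$ to that node or cycle, and cancel any backtracking. At most $R$ earlier edges are canceled, so $(e,v)$ survives. If we have arrived on the cycle, go around it in a direction that does not backtrack until a hub repeats. This takes at most $2R+2$ more edges, and gives the required continuation.

Each step along the continuation has probability at least $\kappa$. So does a step that stops at a given vacant slot or label. At most $L$ steps are involved, which proves the claim.

Apply the claim to successive blocks of $L$ steps after the first step. The walks of length $t\ge1$ from a given hub that have distinct hubs then have total weight at most

$$\tfrac32(1-\kappa^L)^{\lfloor(t-1)/L\rfloor}\le3e^{-\gamma t}.$$

Now take an open simple path between two hubs of the realization, and cut it at every hub. The pieces are edge-disjoint, and each joins two terminals of one copy of $K$. Consecutive pieces lie in different copies, because terminals have degree one. So the path traces a walk with distinct hubs.

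By the BK inequality, a given walk $P$ of length $t$ is traced with probability at most $\lambda^tw(P)$. Since $\lambda\le e^{\gamma/2}$, the expected number of hubs reached from a hub is at most

$$3\sum_{t\ge0}e^{-\gamma t/2}\le9/\gamma.$$

Every other node that is reached lies in a copy of $K$ attached to a reached hub. Hence $\sigma(v)\le9ds/\gamma$ for a hub $v$. Content that starts at any other node must leave its copy of $K$ through one of at most $b$ hubs. So in that case $\sigma(v)\le s+9bds/\gamma\le10bds/\gamma$. □

## D. PROOF OF LEMMA 3

Call a path $v_0,e_1,\dots,e_t,v_t$ of $I$ *open* if, for each $i$, the hubs $v_{i-1}$ and $v_i$ are joined by open edges inside the copy of $K$ at $e_i$. A path $P$ of length $t$ is open with probability $\lambda^tw(P)$, since its relays are distinct.

Call an open path *clean* if no other open path with the same ends is at most as long. Each ordered pair of hubs has at most one clean path. So $\sum_v\sigma(v)$, taken over the hubs, is at least the expected number of clean paths.

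Put $\lambda_+=\max\{1,\lambda\}$, and consider a length $t\ge1$ with $t^3\lambda_+^t\le Q$. By (1), the walks of length $t$ have total weight at least $\nu$.

An *arc* of a cycle is a hub-to-hub path contained in it, possibly of length 0. A cycle with $\ell$ relays has at most $2\ell^2$ arcs. By (1), the walks of length $t$ that contain a given arc $S$ as a consecutive part have total weight at most

$$(t+1)\left(\tfrac32\right)^2w(S)\le\tfrac92\,t\,w(S).\tag{2}$$

**Walks that are not paths.** The first repetition in such a walk closes a cycle $C$ with $\ell\le t$ relays. The walk contains an arc $S$ of $C$ of length $\ell-1$. There are at most $2t$ such arcs, and each has $w(S)\le w(C)/\kappa$. By (2), these walks have total weight at most $9t^2\Lambda/\kappa$.

**Open paths that are not clean.** Let $P$ be such a path, and let $P'\ne P$ be an open path with the same ends and length at most $t$. Some edge of $P'$ is not on $P$. Extend this edge along $P'$ in both directions until it first meets $P$. This gives an *ear*: a segment of $P'$ with distinct ends on $P$ whose edges and interior nodes are off $P$.

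The ear and the part of $P$ between its ends form a cycle $C$ with at most $2t$ relays. From that part of $P$, remove each end node that is a relay. What remains is an arc $S$ of $C$ that is a consecutive part of $P$.

The relays of $C$ are those of $S$, the interior relays of the ear, and at most two ends of the ear. So the product of the weights at the interior relays of the ear is at most $w(C)/(\kappa^2w(S))$. There are at most $t$ such relays, and their copies of $K$ are independent of those on $P$. The probability that $P$ and all these relay steps are open is therefore at most

$$\lambda^tw(P)\cdot\lambda_+^t\,\frac{w(C)}{\kappa^2w(S)}.$$

The pair $(C,P)$ determines the ear. Sum over $P$ using (2), then over the at most $8t^2$ arcs $S$, and then over $C$. The expected number of open paths of length $t$ that are not clean is at most $36\,t^3\lambda^t\lambda_+^t\Lambda/\kappa^2$.

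Combining the two estimates, the expected number of clean paths of length $t$ is at least

$$\lambda^t\left(\nu-45\,t^3\lambda_+^t\Lambda/\kappa^2\right)\ge\lambda^t\nu/2.$$

Hence the average spread of a hub is at least $\frac12\sum_{t=1}^T\lambda^t$ for every $T$ with $T^3\lambda_+^T\le Q$.

**Choice of $T$.** Write $\eta=\lambda-1$ and $T_0=\lfloor(Q/3)^{1/3}\rfloor=\Theta(Q^{1/3})$.

If $\eta\le1/T_0$, take $T=\min\{T_0,\lfloor1/|\eta|\rfloor\}$. Then $\lambda_+^T\le e<3$, so $T$ is admissible. Each term of the sum is at least $1/4$, and $\Phi(Q,\eta)=O(T)$. This gives the bound.

If $\eta>1/T_0$, then $\Phi(Q,\eta)=\eta^2Q$. Take the largest admissible $T$. It satisfies

$$\lfloor1/\eta\rfloor\le T\le\frac{2\ln Q}{\eta}.$$

By maximality, $\lambda^T\ge Q/(16T^3)$. Each of the last $\lfloor1/\eta\rfloor$ terms is at least $\lambda^T/e$. So the sum is $\Omega(\eta^2Q/\ln^3Q)$, as required. □
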